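# Cooperation without symmetry: active inference in the Iterated Prisoner's Dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Two identical active inference agents learn to cooperate in the Iterated Prisoner's Dilemma because they try cooperation in the same round. This paper shows that symmetry is unnecessary in the memory-one, one-step model of Demekas, Heins and Klein. The two agents may have different rewards, priors and learning rates. We assume throughout that each initially values cooperating strictly between the rewards of mutual defection and mutual cooperation. Under deterministic action selection, every such pair converges to mutual cooperation once both learning rates are divided by a large enough common factor. We then find how unequal the rates may be. For agents that differ only in their learning rates $\eta_2\le\eta_1\to0$, the proportion of cooperating pairs falls from one to zero at the scale $\eta_2\asymp\eta_1^{4/3}(\ln 1/\eta_1)^{-2/3}$. The proofs turn the learning dynamics into a question about integer points near a space curve. We also show that nearly identical slow agents can defect forever. Finally, under sufficiently precise stochastic sampling, a slowed non-identical pair still reaches cooperation with high probability and keeps it for an exponentially long time.

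## 1 Introduction

When two self-interested learners end up cooperating, they may have found something robust, or they may simply be copies of one another. Deterministic copies always make the same move, so neither ever discovers that a cooperator can be exploited. The Iterated Prisoner's Dilemma (IPD) is the standard setting in which to separate these explanations.

Demekas, Heins and Klein [1] studied the IPD played by active inference (AIF) agents. They gave an approximate solution for two identical deterministic agents, which converge to mutual cooperation. For unequal learning rates they used simulation, and found that the cooperating pairs form an intricate pattern of "tendrils" in the parameter plane. They observed that success depends on both agents cooperating in the same round, but did not determine when this happens.

This work answers that question for slow learners. We assume that each agent initially values cooperating strictly between the rewards of mutual defection and mutual cooperation, as in the baseline model of [1]. Any two such deterministic agents cooperate when slowed by a large enough common factor (Theorem 1). If they differ only in learning rate, the ratio of their rates can even diverge, up to a threshold whose order we identify exactly (Theorem 2). We then treat nearly identical agents (Theorem 3) and stochastic sampling at high precision (Theorem 4).

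### 1.1 Iterated Prisoner's Dilemma

In each round, both players cooperate (C) or defect (D). Agent $i$ receives $R_i$ for mutual cooperation, $P_i$ for mutual defection, $T_i$ for defecting alone and $S_i$ for cooperating alone, where $T_i>R_i>P_i>S_i$. Adding a constant to an agent's rewards changes nothing, so we set $P_i=0$. Outcomes are written with agent 1's action first.

The closest proofs of cooperation between greedy learners rely on symmetry. Hansen, Misra and Pai [2] showed how the experiments of bandit algorithms can become correlated. Douglas, Provost and Sundararajan [3] proved collusion for two copies of a deterministic bandit algorithm, and for symmetric upper-confidence-bound learners with different tie-breaking. Bertrand et al. [4] proved that optimistic Q-learners sharing one table learn the Pavlov strategy. Banchio and Mantegazza [5] analysed symmetric learners in a continuous-time limit.

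Other results obtain cooperation from randomness. These include aspiration learning [6, 7] and stochastically stable Q-learning [8], where asymmetric learners are allowed; see [9] for a negative result under uniform exploration. Wolfe and Plotkin [10] show that unequal learning rates can help a population of gradient learners, through reciprocity.

The idea that one simultaneous attempt can lock in cooperation appears in [1, 7], and myopic assessment-based play in this game goes back at least to Sarin [11]. We know of no earlier proof that deterministic learners with unrelated parameters, who both begin by defecting, must eventually make such an attempt.

### 1.2 Active inference

An AIF agent learns a model of how its actions affect the world, and acts to minimise expected free energy (EFE) [12]. In [1] the game state is observed without ambiguity, the agent plans one step ahead, and there is no term for parameter information gain. The EFE of an action is then the Kullback–Leibler divergence of the predicted outcome from a preference distribution proportional to $e^{\text{reward}}$. Minimising it is the same as maximising expected reward plus predictive entropy. We keep this architecture.

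## 2 Learning Dynamics

| Variable name | Notation |
|---|---|
| Rewards | $T_i>R_i>0>S_i$ |
| Prior probability that the opponent cooperates | $\pi_i\in(0,1)$ |
| Learning rate | $\eta_i>0$ |
| Prior count of cooperation, in rounds | $k_i=\pi_i/\eta_i$ |
| Prior odds of defection | $m_i=(1-\pi_i)/\pi_i$ |
| Counts of the outcomes CD, DC, DD | $a,\ b,\ d$ |

The state is the previous outcome, and the initial state is arbitrary. For each state and each of its own actions, agent $i$ starts with Dirichlet parameters $(\pi_i,1-\pi_i)$ over the opponent's move. Every observation adds $\eta_i$ to the appropriate parameter. After $n_C$ cooperations and $n_D$ defections in that situation, it predicts cooperation with probability
$$p=\frac{k_i+n_C}{(1+m_i)k_i+n_C+n_D}.$$
Let $H$ be the binary entropy in nats. Up to a common constant, the negative EFEs of cooperating and defecting are
$$U_i(p)=H(p)+pR_i+(1-p)S_i,\qquad W_i(p)=H(p)+pT_i. \tag{1}$$
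We call these the *values* of the two actions. Each is evaluated at the prediction for that action, denoted $p_C$ or $p_D$. Except in Section 3.3, the agent selects the action of greater value and cooperates at a tie.

An agent is **admissible** if
$$0<U_i(\pi_i)<R_i. \tag{2}$$
The first inequality is necessary for cooperation: $W_i$ is positive on $(0,1]$, so an agent violating it never tries C. The second ensures that a successful attempt is repeated.

In our normalisation, the agents of [1] have $\pi=1/2$ and $(R,S,T)=\beta(1,-1,2)$. They are admissible exactly when $\beta>\ln2$. We call $\beta=1$ the *baseline*. Two agents are *identical* if their rewards, priors and learning rates all agree.

### 2.1 The analytic cooperation condition

Consider first the *memoryless game*, in which there is only one state. Let $p_i^*$ be the zero of $U_i$ in $(0,\pi_i)$, and put $\mu_i=1/p_i^*-1/\pi_i$. Agent $i$ abandons cooperation after $\mu_ik_i$ failed attempts. For $0\le x<\mu_i$, define $h_i(x)$ by
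$$W_i\Big(\frac1{1+h_i(x)}\Big)=U_i\Big(\frac1{1+m_i+x}\Big), \tag{3}$$
and put $h_i(x)=\infty$ for $x\ge\mu_i$. Until the first CC, agent $i$ cooperates exactly when $d\ge\theta_i(a,b)$, where
$$\begin{aligned}\theta_1(a,b)&=(k_1+b)\,h_1(a/k_1)-m_1k_1,\\ \theta_2(a,b)&=(k_2+a)\,h_2(b/k_2)-m_2k_2.\end{aligned} \tag{4}$$
This rule and all the results below are proved in the Appendix.

**Proposition 1.** *Let both agents be admissible.*

*(i) If the memoryless game first produces CC in round $n$, then all but at most $4(n-1)$ rounds of the IPD are CC. If it never produces CC, then the IPD is eventually always DD.*

*(ii) If the first CC of the memoryless game occurs at counts $(a,b,d)$, then*
$$\lceil\theta_1(a,b)\rceil=\lceil\theta_2(a,b)\rceil=d. \tag{5}$$

Memory therefore has no effect on which steady state is reached, and anticipated retaliation plays no part in it.

For fixed $(a,b)$, equality of the two ceilings defines a band in the plane of learning rates. Borrowing the word from [1], we call this band a *tendril*. Identical agents lie on the tendril $a=b=0$. For fixed learning rates, (5) instead asks for an integer point close to the space curve $\theta_1(a,b)=\theta_2(a,b)=d$.

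## 3 Generalizing the model

### 3.1 Different agents and different learning rates

To *slow a pair by $t$* means to divide both learning rates by $t$.

**Theorem 1.** *Take any two admissible agents. For every sufficiently large $t$, the pair slowed by $t$ plays CC in all but $O(t)$ rounds. The lower bound on $t$ and the implied constant are uniform on every compact set of admissible pairs that contains no identical pair.*

There is no genericity assumption and no exceptional ratio of learning rates. Slowing the pair dilates the curve by the factor $t$. We show that the curve lies in a plane only if the agents are identical. For any other pair, its dilations come arbitrarily close to every point modulo $\mathbb Z^3$. We also show that play cannot bypass a suitable integer point far enough along the curve.

The mechanism does not need the entropy term. Deleting $H$ from (1), and hence from (2), gives greedy Bayesian reward maximisers. For fixed admissible rewards and priors, these also cooperate when sufficiently slowed, for every ratio $\eta_1/\eta_2$ with at most one exception (Section A.4).

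Theorem 1 holds the ratio of the rates fixed. The next result determines how quickly it may diverge.

**Theorem 2.** *Fix admissible rewards and priors. Assume either that they are the same for both agents, or that $T_1-T_2\ne\ln\mu_2$. Draw $\eta_1,\eta_2$ independently, with $\eta_i$ uniform on $[\bar\eta_i,2\bar\eta_i]$ and $\bar\eta_2\le\bar\eta_1\to0$. Put*
$$\eta_*=\bar\eta_1^{\,4/3}\,(\ln 1/\bar\eta_1)^{-2/3}.$$
*Then*
$$\Pr(\text{play converges to CC})\longrightarrow\begin{cases}1&\text{if }\bar\eta_2/\eta_*\to\infty,\\0&\text{if }\bar\eta_2/\eta_*\to0.\end{cases}$$

The exponent has an informal explanation. Write $\rho=k_2/k_1$. When the slow agent first tries C, the fast agent has only about $k_1(\ln\rho)/\rho$ attempts left. The slow agent's attempts then reward the fast agent for defecting. The fast agent resumes its own attempts only after the slow agent's frequency of cooperation has fallen to about $(\ln\rho)/\rho^2$. The expected number of coincidences is thus of order $k_1(\ln\rho)^2/\rho^3$, which is of order one at $\eta_*$.

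### 3.2 Nearly identical agents

The uniformity in Theorem 1 stops at the identical pairs. For the baseline model this gap can be closed. In general it cannot, because two very similar agents may take turns trying C without ever meeting.

**Theorem 3.** *Let both agents have the baseline rewards.*

*(a) Suppose $\pi_1=\pi_2=1/2$. For every $A\ge1$ there is $\eta_0>0$ such that play converges to CC whenever $\eta_1,\eta_2\le\eta_0$ and $1/A\le\eta_1/\eta_2\le A$.*

*(b) There are an admissible prior $\pi$ and a sequence of admissible pairs with $\pi_1=\pi$, $\pi_2\to\pi$, $\eta_1\to0$ and $\eta_2/\eta_1\to1$, each of which converges to DD.*

Part (a) says that, in any cone of bounded ratios, the baseline tendrils leave no gaps near the origin.

### 3.3 Stochastic sampling

Now let each agent independently sample an action with probability proportional to $\exp(-\alpha\cdot\mathrm{EFE})$. Both actions have probability bounded away from zero, so uninterrupted cooperation cannot last forever. At high precision it nevertheless lasts far longer than it takes to learn.

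**Theorem 4.** *For any two admissible, non-identical agents there are constants $c,A>0$ with the following property. Slow the pair by a sufficiently large $t$, and let $\alpha\ge At\ln t$. With probability at least $1-1/t$, all but at most $At$ of the first $e^{c\alpha}$ rounds are CC.*

## 4 Conclusion

Cooperation in the model of [1] does not depend on the agents being alike. Slow admissible learners make many attempts at cooperation, and their deterministic schedules are forced to coincide. For agents that differ only in learning rate, this remains typical up to a $4/3$ power law, with a logarithmic correction supplied by the entropy in the EFE.

Several questions remain. We have not treated more than two agents, parameter information gain, or initial values $U_i(\pi_i)\ge R_i$. For agents with different rewards or priors, Theorem 2 leaves out one hypersurface of parameters. We have also not determined the limiting probability at the critical scale, or the least precision for which Theorem 4 holds.

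## A Supplementary Information

Throughout, we write
$$x=a/k_1,\quad y=b/k_2,\quad n_1=k_1+b,\quad n_2=k_2+a,\quad \Delta=\theta_1-\theta_2,$$
and abbreviate $h_1=h_1(x)$, $h_2=h_2(y)$. We allow real $a,b$ in (4). The thresholds are homogeneous of degree one in $(a,b,k_1,k_2)$.

The distance to the nearest integer is $\|\cdot\|$. The letter $c$ denotes a positive constant that may change, and $f\asymp g$ means that $f/g$ lies between two positive constants.

### A.1 Deriving the thresholds

Drop the agent's index. The function $U$ is concave and $U(1)=R>U(\pi)$, so $U'>0$ on $(0,\pi]$. Since $U(0)=S<0$, the zero $p^*$ exists and is unique. Comparison with the chord ending at $1$ gives
$$U(p')-U(p)\ge(R-U(\pi))(p'-p)\qquad(p\le\pi,\ p\le p'\le1). \tag{A.1}$$

For $0\le x<\mu$, the right side of (3) lies in $(0,R)$. The concave function $W$ has $W(0)=0$ and $W(1)=T>R$. It therefore takes this value at exactly one point $q$, and
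$$\frac{W(p)-W(q)}{p-q}\ge T-R\qquad(p\ne q). \tag{A.2}$$
Hence $h=(1-q)/q$ is analytic, $h'>0$, and $h\to\infty$ as $x\to\mu$. Since $W>U$ pointwise, we also have $h(x)>m+x$.

Before the first CC, agent 1 predicts
$$p_C=\frac1{1+m_1+x},\qquad p_D=\frac{n_1}{n_1+m_1k_1+d}.$$
If $x\ge\mu_1$, it defects. Otherwise it cooperates exactly when $p_D\le q$, which is the condition $d\ge\theta_1$. The same argument applies to agent 2. Both thresholds are positive and nondecreasing in $a$ and $b$.

We also need the behaviour of $h$ near $\mu$. Put $z=1/h(x)$, $\ell=\ln h(x)$ and $\psi(z)=\mu-x$. Then $\psi=\Psi\circ\omega$, where $\omega(z)=W(z/(1+z))$ and $\Psi$ is the inverse of $\xi\mapsto U(1/(1/p^*-\xi))$. The function $\Psi$ is analytic near $0$, with $\Psi(0)=0$ and $\gamma:=\Psi'(0)>0$. Since $\omega'(z)=(\ell+T)/(1+z)^2$,
$$\psi'(z)=\gamma(\ell+T)e^{r(\ell)},\qquad r,\ r',\ r''=O(\ell e^{-\ell}), \tag{A.3}$$
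where $r=\ln(\Psi'(\omega)/\gamma)-2\ln(1+z)$. Consequently, as $h\to\infty$,
$$\psi(z)\sim z\psi'(z)\sim\gamma z\ell,\qquad h'=\frac{h^2}{\psi'(z)}\asymp\frac{h^2}{\ln h}. \tag{A.4}$$
In particular $h'/h\to\infty$. These estimates are locally uniform in the rewards and prior.

### A.2 Proof of Proposition 1

At the first CC of the memoryless game, both agents have $p_C\le\pi_i$. Subsequent CC outcomes increase $p_C$ and leave $p_D$ fixed. By (A.1), both agents continue to cooperate forever. If CC never occurs, then $a\le\mu_1k_1+1$ and $b\le\mu_2k_2+1$, so the outcome is eventually always DD.

In the IPD, the beliefs attached to a state change only on visits to that state. By induction, the outcomes at successive visits to any one state follow the outcome sequence of the memoryless game. There are four states, which proves (i).

For (ii), the first round is DD because the thresholds are positive. A CD outcome leaves $d$ fixed and does not lower $\theta_2$, so agent 2 defects in the next round too. Likewise DC cannot be followed by CC. The first CC thus follows DD, which gives $d-1<\theta_i(a,b)\le d$ for both agents. ∎

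### A.3 Which integer points are reached

Condition (5) alone is not sufficient, since play may bypass $(a,b)$. Call a pair of nonnegative integers $(a,b)$ a **witness with margin $\varepsilon>0$** if:

- both $\theta_i(a,b)$ lie in $[d-1+\varepsilon,d-\varepsilon]$ for one integer $d$;
- $\Delta(a,b')\ge2\varepsilon$ for all integers $0\le b'<b$;
- $\Delta(a',b)\le-2\varepsilon$ for all integers $0\le a'<a$.

**Lemma 1.** *Given a witness, the memoryless game produces CC before its counts leave the box $[0,a]\times[0,b]\times[0,d]$. This remains true if each agent may act arbitrarily whenever the DD count is at distance less than $\varepsilon$ from its current threshold.*

*Proof.* Suppose that the counts first leave the box from $(a',b',d')$, with no CC so far. An exit by DD requires $d'=d\ge\theta_1(a',b')+\varepsilon$, but then agent 1 cooperates.

An exit by CD requires $a'=a$ and
$$\theta_1(a,b')-\varepsilon<d'<\theta_2(a,b')+\varepsilon.$$
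If $b'<b$, this contradicts $\Delta(a,b')\ge2\varepsilon$. If $b'=b$, it puts the integer $d'$ strictly between $d-1$ and $d$. An exit by DC is excluded in the same way. ∎

Far along the curve, the last two witness conditions are automatic. Let $k_-$ and $k_+$ be the smaller and larger of $k_1,k_2$.

**Lemma 2.** *There is a constant $\Lambda$, locally uniform in the rewards and priors, such that the following holds when $k_-\ge1$ and $\Lambda k_+/k_-\le h_1(a/k_1)<\infty$.*

*(i) The function $\Delta(a,\cdot)$ has exactly one zero $B(a)$ in $I=[\mu_2k_2/2,\mu_2k_2)$. It is simple and interior.*

*(ii) If $b\in I$ and $|\Delta(a,b)|\le1$, then $\Delta(a,b')\ge1$ for $0\le b'\le b-1$, and $\Delta(a',b)\le-1$ for $0\le a'\le a-1$.*

*Proof.* For large $\Lambda$ we have $x\ge\mu_1/2$, so $n_2\asymp k_+$. By (A.4), we can choose $y_0\in(\mu_2/2,\mu_2)$, independently of $\Lambda$, so that
$$y'h_2'(y')\ge4h_2(y'),\qquad n_2h_2(y')\ge m_1k_1\qquad(y_0\le y'<\mu_2).$$
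Put $\Phi(b')=\theta_2(a,b')+m_1k_1>0$. Then $\Delta(a,b')=(k_1+b')h_1-\Phi(b')$.

For $b'\le y_0k_2$, we have $\Phi(b')=O(k_+)$ and $k_1h_1\ge\Lambda k_+$. Hence $\Delta(a,b')\ge1$ when $\Lambda$ is large.

For $b'=y'k_2\ge y_0k_2$, we have $\Phi(b')\le2n_2h_2(y')$, and so
$$(\ln\Phi)'(b')\ge\frac{h_2'(y')}{2k_2h_2(y')}\ge\frac2{k_1+b'}. \tag{A.5}$$
On this range $\Phi(b')/(k_1+b')$ has positive derivative and tends to infinity. This proves (i).

For (ii), it remains to consider $y_0k_2\le b'\le b-1$. Put $\nu=(k_1+b')/n_1\in[1/2,1-1/n_1]$. Integrating (A.5) gives $\Phi(b')\le\nu^2\Phi(b)\le\nu^2(n_1h_1+1)$. Therefore
$$\Delta(a,b')\ge\nu(1-\nu)n_1h_1-1\ge h_1/2-1\ge1.$$
Finally, $n_1\asymp n_2\asymp k_+$ and $|\Delta(a,b)|\le1$ imply $h_2\asymp h_1$. After enlarging $\Lambda$, the same argument with the agents exchanged gives the inequality for $a'$. ∎

### A.4 Full derivation of Theorem 1

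Fix an admissible pair. By rescaling $t$, we may assume $k_->1$. On the interval of $a$ covered by Lemma 2, put $Z(a)=\theta_1(a,B(a))$. By the implicit function theorem, $B$ and $Z$ are analytic in $a$ and in the agents' parameters.

**Lemma 3.** *If the curve $(a,B(a),Z(a))$ lies in a plane, then the agents are identical.*

*Proof.* Put $u=\mu_1k_1-a$ and $d=Z(a)$. As $u\downarrow0$, we have $d\to\infty$ and $B\to\mu_2k_2$. By (A.4), $u\sim c(\ln d)/d$. Since $a$ and $B$ are bounded, the equation of the plane cannot involve $d$. Thus $B$ is an affine function of $u$.

It follows that $n_1,n_2$ and the two values of cooperation, $\Omega_1$ and $\Omega_2$, extend analytically in $u$ across $0$. Put $s_i=d+m_ik_i$. On the curve, $W_i(n_i/(n_i+s_i))=\Omega_i$. Multiplying by $1+s_i/n_i$ turns this into $E_i(u,d)=0$, where
$$E_i(u,d)=\ln\frac{s_i}{n_i}+\Big(1+\frac{s_i}{n_i}\Big)\Big[\ln\Big(1+\frac{n_i}{s_i}\Big)-\Omega_i\Big]+T_i.$$

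Now regard $u$ and $d$ as independent variables. The terms $\ln d$ cancel in $E_1-E_2$, so
$$F(u,v)=v\,(E_1-E_2)(u,1/v)$$
is analytic near $(0,0)$. It vanishes along a curve on which $u\sim cv\ln(1/v)$.

We claim that $F$ vanishes identically. Otherwise its lowest homogeneous part is $v^jQ(u/v)$ for some nonzero polynomial $Q$. Along the curve, $u/v\to\infty$, so $|Q(u/v)|$ is eventually bounded away from zero. The remainder is $O(u^{j+1})=o(v^j)$, which is a contradiction.

Thus $E_1=E_2$ for all small $u$ and all large $d$. Direct differentiation gives
$$\partial_d^2E_i=-\frac1{s_i(s_i+n_i)}.$$
The two denominators are therefore the same polynomial in $d$. Comparing their roots gives $m_1k_1=m_2k_2=:\kappa$ and $n_1=n_2=:n$. Substituting back into $E_1=E_2$ gives $T_1=T_2$ and $\Omega_1=\Omega_2$. The last identity reads
$$U_1\Big(\frac{k_1}{n+\kappa+k_1-k_2}\Big)=U_2\Big(\frac{k_2}{n+\kappa+k_2-k_1}\Big).$$
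It holds on an interval of $n$, and hence for all larger $n$ by analyticity.

Let $n\to\infty$ and use $U_i(p)=S_i+(1+o(1))p\ln(1/p)$. The constant terms give $S_1=S_2$, and the next terms give $k_1=k_2$. The two arguments now agree, so $R_1=R_2$. Finally $m_1=m_2$, and the agents are identical. ∎

We use Kronecker's theorem [13]: if $1,\xi_1,\dots,\xi_j$ are linearly independent over $\mathbb Q$, then the nonnegative integer multiples of $(\xi_1,\dots,\xi_j)$ are dense in $\mathbb R^j/\mathbb Z^j$.

*Proof of Theorem 1.* Identical agents make their first attempt together, after $O(t)$ rounds, and Proposition 1 applies.

Suppose the agents are not identical. By Lemma 3, every nontrivial integer combination of $1,B',Z'$ is a nonzero analytic function. These functions have only countably many zeros in total. Choose an interior point $\bar a$ at which $1,B'(\bar a),Z'(\bar a)$ are rationally independent.

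Given $\zeta>0$, choose $N$ such that the points $j(B'(\bar a),Z'(\bar a))$, $0\le j\le N$, come within $\zeta$ of every point of the torus. Every translate of this finite set has the same property.

The curve of the slowed pair is $a\mapsto t(B,Z)(a/t)$. Evaluate it at the integers $a_j=\lceil t\bar a\rceil+j$, for $0\le j\le N$. For large $t$, its values at $a_j$ and $a_0$ differ by $j(B'(\bar a),Z'(\bar a))$, up to an error less than $\zeta$. At some $a_j$, therefore, $tB(a_j/t)$ is within $2\zeta$ of an integer $b$, while $tZ(a_j/t)$ is within $2\zeta$ of $d-1/2$ for an integer $d$.

By homogeneity, the derivatives $\partial_b\theta_i$ are bounded near this point, independently of $t$ and $\zeta$. For small enough $\zeta$, both thresholds at $(a_j,b)$ are thus within $1/4$ of $d-1/2$. Lemma 2 makes $(a_j,b)$ a witness with margin $1/4$, and $a_j+b+d=O(t)$. Lemma 1 and Proposition 1 give the conclusion.

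The same $\bar a$, $\zeta$ and $N$ work for all nearby pairs, because $B'$ and $Z'$ depend continuously on the parameters. A finite cover gives the stated uniformity. ∎

*Agents without the entropy term.* Proposition 1 and Lemmas 1 and 2 used only concavity, analyticity and $h'/h\to\infty$. These properties persist when $H$ is deleted. With $g_i=T_i/|S_i|$, we now have
$$\theta_1=g_1n_1\frac{k_1/p_1^*-u}{u}-n_1-m_1k_1,$$
and symmetrically for $\theta_2$. A planar curve has $\mu_2k_2-B=\tau u$ for some $\tau>0$. Comparing the coefficients of $u$ and $1/u$ in $\theta_1=\theta_2$ gives, with $\rho=k_2/k_1$,
$$\tau=\frac{g_2+1}{g_1+1},\qquad \frac{\rho(\rho+\mu_1)}{1+\mu_2\rho}=\frac{\tau g_1p_2^*}{g_2p_1^*}.$$
The left side of the second equation is strictly increasing in $\rho$. At most one ratio therefore gives a planar curve, and the proof above applies to all others.

### A.5 Full derivation of Theorem 2

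Put $k=\pi_1/(2\bar\eta_1)$ and $K=\pi_2/(2\bar\eta_2)$. The law of $(k_1,k_2)$ has bounded density with respect to the uniform law on $[k,2k]\times[K,2K]$. It suffices to prove the theorem for that uniform law. Set
$$\rho=K/k,\qquad L=\ln\rho,\qquad \lambda=kL^2/\rho^3.$$

By passing to subsequences, we may assume that $\rho$ is bounded or tends to infinity. If it is bounded, then $\bar\eta_2/\eta_*\to\infty$. For any fixed $\zeta>0$, Theorem 1 eventually gives cooperation outside the event $|k_2/k_1-1|<\zeta$. This event has probability $O(\zeta)$, which settles the bounded case.

Assume from now on that $\rho\to\infty$. At $\rho_c=k^{1/3}(\ln k)^{2/3}$ we have $\lambda\asymp1$. Also $\rho/\rho_c\asymp\eta_*/\bar\eta_2$, and $\rho^2\lambda$ is decreasing for large $\rho$. The two hypotheses of the theorem therefore imply $\lambda\to\infty$ and $\lambda\to0$, respectively.

We will use the derivatives, at fixed $a,b$,
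$$-\frac{\partial\theta_1}{\partial k_1}=\frac{n_1xh_1'}{k_1}-h_1+m_1,\qquad -\frac{\partial\theta_2}{\partial k_2}=\frac{n_2yh_2'}{k_2}-h_2+m_2. \tag{A.6}$$
Note that $\theta_1$ does not depend on $k_2$, nor $\theta_2$ on $k_1$.

#### A.5.1 Defection when $\lambda\to0$

Suppose the first CC occurs at $(a,b,d)$. Agent 2 first cooperates at some $(a_0,0,d_0)$ with $a_0\le a$ and $d_0\ge\theta_2(0,0)\ge cK$. Either agent 1 defects in that round or (5) applies. In both cases $\theta_1(a_0,0)>d_0-1$, so $h_1(a_0/k_1)\ge c\rho$. By (A.4),
$$0<\mu_1k_1-a\le O(kL/\rho). \tag{A.7}$$
Averaged over $k_1$, the number of integers $a$ satisfying (A.7) is $O(kL/\rho)$.

We claim that $b=0$ or $y>\mu_2/2$. If not, the last DC occurred at some $(a',b-1,d')$ with $a_0\le a'\le a$, so $\Delta(a',b-1)>0$. On $[a',a]\times[b-1,b]$, both $h_2$ and $h_2'$ are bounded, while $h_1\ge c\rho$. For large $\rho$,
$$\partial_b\Delta=h_1-\frac{n_2h_2'}{k_2}\ge1,\qquad \partial_a\Delta=\frac{n_1h_1'}{k_1}-h_2>0$$
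throughout this rectangle. Hence $\Delta(a,b)>1$, contradicting (5).

Now fix $k_1,a,b$. Condition (5) confines $\theta_2$ to a prescribed interval of length one.

- If $b=0$, then $\theta_2$ is affine in $k_2$ with slope $h_2(0)-m_2>0$. The possible $k_2$ have measure $O(1)$.
- If $y>\mu_2/2$, then $n_1\asymp n_2\asymp K$, and (5) forces $c\rho\le h_2<\infty$. This restricts $k_2$ to an interval on which $-\partial\theta_2/\partial k_2\ge c\rho^2/L$, by (A.4) and (A.6). The possible $k_2$ have measure $O(L/\rho^2)$.

There are $O(K)$ choices of $b$. A union bound gives
$$\Pr(\text{CC occurs})=O\Big(\frac{kL}{\rho}\Big(\frac L{\rho^2}+\frac1K\Big)\Big)=O\Big(\lambda+\frac L{\rho^2}\Big)\to0.$$

#### A.5.2 The geometry of the tendrils

Assume $\lambda\to\infty$. Put $M=\lfloor c_0kL/\rho\rfloor$ for a small fixed $c_0>0$. Then $M\to\infty$ and $M=o(k)$. Call a real number $a$ **late** if
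$$u:=\mu_1k_1-a\in[M,2M).$$
There are exactly $M$ late integers. The estimates below are uniform over late $a$, $k_1\in[k,2k]$ and $k_2\in[K/2,3K]$.

By (A.4), $h_1\sim\gamma_1k_1L/u$. Lemma 2 therefore applies if $c_0$ is small enough. At $b=B(a)$,
$$n_1\asymp n_2\asymp K,\qquad h_1\asymp h_2\asymp\rho,\qquad h_1'\asymp h_2'\asymp\rho^2/L,$$
and $x\to\mu_1$, $y\to\mu_2$. These estimates persist for $|b-B(a)|\le1$, because $\mu_2k_2-B(a)\asymp kL\to\infty$. With (A.6), they give
$$-\partial_b\Delta\asymp\frac{\rho^2}L,\qquad \frac{\partial B}{\partial k_2}=\mu_2+o(1). \tag{A.8}$$

For fixed $a$, the level curves of $B(a)$ in the $(k_1,k_2)$ plane have slope
$$\sigma(a)=\left.\frac{\partial\theta_1/\partial k_1}{\partial\theta_2/\partial k_2}\right|_{b=B(a)}\asymp\rho.$$
The next lemma shows that different late tendrils meet at different slopes. Put $\Gamma=T_1-T_2-\ln\mu_2$.

**Lemma 4.** *At fixed $k_1,k_2$, we have $\partial_a\sigma=(1+o(1))\,\Xi$, where for some constant $A_0\ne0$,*
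$$\Xi=\begin{cases}A_0k_2/(k_1uL^2)&\text{if }\Gamma\ne0,\\ A_0k_2/k_1^2&\text{if }\Gamma=0\text{ and the rewards and priors agree.}\end{cases}$$
*In both cases $|\Xi|\ge cL/M$.*

*Proof.* Write
$$z_i=1/h_i,\qquad \ell_i=\ln h_i,\qquad v_i=z_i\psi_i'(z_i)\asymp L/\rho,\qquad s_i=Z+m_ik_i=n_ih_i.$$
A dot denotes differentiation with respect to $\ell_1$ along $b=B(a)$. Thus $\dot x=v_1$, $\dot y=v_2\dot\ell_2$, and $\dot a=k_1v_1\sim u$.

Differentiating $\ln s_i=\ln n_i+\ell_i$ gives
$$\frac{\dot Z}{s_1}=1+\frac{k_2v_2}{n_1}\dot\ell_2,\qquad \frac{\dot Z}{s_2}=\dot\ell_2+\frac{k_1v_1}{n_2}.$$
Since $s_1/s_2=1+O(1/\rho)$ and $n_1/n_2=\mu_2+O(L/\rho)$, we obtain
$$\dot\ell_2=1+O(L/\rho),\qquad \ell_1-\ell_2=-\ln\mu_2+O(L/\rho). \tag{A.9}$$

Substituting $h_i'=h_i^2/\psi_i'$ in (A.6) gives the exact formula
$$\sigma=\frac{k_2}{k_1}\,\frac{\psi_2'(z_2)}{\psi_1'(z_1)}\,Q,\qquad Q=\frac{x\,n_2\,s_1^2\,(1-e_1)}{y\,n_1\,s_2^2\,(1-e_2)},$$
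where
$$e_1=\frac{(1-m_1z_1)k_1v_1}{n_1x}=O(L/\rho^2),\qquad e_2=\frac{(1-m_2z_2)k_2v_2}{n_2y}\sim\frac{v_2}{\mu_2}.$$
In particular, $\sigma k_1/k_2$ tends to a positive constant.

By (A.3), $\dot e_i=-(1+o(1))e_i$. In $\dot Q/Q$, the factor $x$ contributes $(1+o(1))v_1/\mu_1$. Each of $1/y$, $1/n_1$ and $1/(1-e_2)$ contributes $-(1+o(1))v_2/\mu_2$. The factors $n_2$, $s_1^2/s_2^2$ and $1-e_1$ contribute $O(1/\rho)$.

Put $\varphi_i(\ell)=1/(\ell+T_i)+r_i'(\ell)$. Using (A.3) once more,
$$\frac{\dot\sigma}{\sigma}=\varphi_2(\ell_2)\dot\ell_2-\varphi_1(\ell_1)+\frac{v_1}{\mu_1}-\frac{3v_2}{\mu_2}+o(L/\rho). \tag{A.10}$$

If $\Gamma\ne0$, then (A.9) shows that (A.10) equals $(\Gamma+o(1))/L^2$.

In the other case, $\mu_1=\mu_2=1$ and $\varphi_1=\varphi_2$. This function is $O(1/L)$ and its derivative is $O(1/L^2)$. By (A.9), the first two terms of (A.10) sum to $O(1/\rho)$, and $v_2\sim v_1\sim u/k_1$. Hence (A.10) equals $-(2+o(1))u/k_1$.

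Multiplying by $\sigma/\dot a$ gives both formulas. Their magnitudes are of order $\rho/(ML^2)$ and $L/M$, respectively. ∎

#### A.5.3 Cooperation when $\lambda\to\infty$

We use the second moment method, as in metric Diophantine approximation [14].

Suppose $f$ is continuously differentiable on an interval $J$, with $0<\nu\le|f'|\le\kappa\nu$. For $\delta\le1/2$, a change of variables gives
$$2\delta\Big(\frac{|J|}\kappa-\frac1\nu\Big)\le\big|\{\|f\|\le\delta\}\big|\le2\delta\Big(\kappa|J|+\frac1\nu\Big). \tag{A.11}$$

Fix a small $\zeta>0$ and put $\delta=\zeta L/\rho^2$. Let $X$ count the late integers $a$ with $\|B(a)\|\le\delta$. Integrating over $k_2$ with (A.8) and (A.11),
$$\mathbb EX=(2+o(1))\,\delta M\asymp\zeta\lambda\to\infty.$$

*The second moment.* Fix distinct integers $a,a'$. Let $J$ be the interval of $k_1\in[k,2k]$ for which both are late, so that $|J|=O(M)$. On $J\times[K,2K]$, use the coordinates $(k_1,w)$ with $w=B(a)$. By (A.8), the area element is $dk_1\,dw/(\mu_2+o(1))$.

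Since $\sigma\asymp\rho$ and $\rho M=o(K)$, each level curve of $w$ extends over all of $J$, with $k_2$ changing by $o(K)$. The range of $w$ therefore has length $(\mu_2+o(1))K$.

Along one level curve, put $f(k_1)=B(a')$. By Lemma 4,
$$f'=\frac{\partial B(a')}{\partial k_2}\big(\sigma(a)-\sigma(a')\big)=-(\mu_2+o(1))\int_a^{a'}\Xi.$$
Thus $|f'|\ge cL/M$. The formulas for $\Xi$ also show that $f'$ changes by a factor $1+o(1)$ on any interval of length at most $M/\sqrt L$. Cut $J$ into $O(\sqrt L)$ such intervals and apply (A.11) to each. This gives
$$\big|\{k_1\in J:\|f(k_1)\|\le\delta\}\big|\le2\delta\,(|J|+o(M)).$$
Integrating over those $w$ with $\|w\|\le\delta$, the area on which both $a$ and $a'$ are counted is at most $4\delta^2K(|J|+o(M))$.

There are $O(kM)$ ordered pairs with nonempty $J$, and their lengths $|J|$ sum to $kM(M-1)$. Dividing by the total area $kK$ gives
$$\mathbb E[X(X-1)]\le(4+o(1))\,\delta^2M^2.$$
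By Chebyshev's inequality, $X>\mathbb EX/2$ with probability tending to one.

*From near coincidences to witnesses.* For $a$ counted by $X$, let $b$ be the integer nearest to $B(a)$. By (A.8), $|\Delta(a,b)|\le A_1\zeta$, with $A_1$ independent of $\zeta$. If also $\|\theta_1(a,b)\|>2A_1\zeta$, then Lemma 2 makes $(a,b)$ a witness with margin $A_1\zeta$. Let $Y$ count those $a$ in $X$ for which this extra condition fails.

There are $O(kK)$ possible pairs $(a,b)$, all with $b\asymp K$. For each, $a$ is late on a $k_1$-interval of length $O(M)$. On that interval, $|\partial\theta_1/\partial k_1|\asymp\rho^3/L$ by (A.6). By (A.11), the extra condition fails on a set of $k_1$ of measure $O(\zeta M)$. For each such $k_1$, the inequality $|B(a)-b|\le\delta$ confines $k_2$ to a set of measure $O(\delta)$. Therefore
$$\mathbb EY=O(\zeta\delta M)=O(\zeta)\,\mathbb EX.$$

By Markov's inequality, $X>Y$ with probability at least $1-O(\zeta)-o(1)$. On this event a witness exists, and play converges to CC. Letting $\zeta\downarrow0$ completes the proof of Theorem 2. ∎

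### A.6 Full derivation of Theorem 3

Write $h$ for agent 1's function in (3), and put $G(x)=h(x)/(1+x)$.

**Part (a).** We first show that $G'>0$. Put $p=1/(2+x)$, $q=1/(1+h(x))$, and
$$f(p)=p(1-p)\Big(2+\ln\frac{1-p}p\Big).$$
Differentiating (3) gives $(1+x)h'/h=f(p)/f(q)$. We have $q<p\le1/2$. Also $q<0.15$, since $W(0.15)>0.72>\ln2=U(1/2)$.

On $(0,1/2]$,
$$f''(p)=-2\Big(2+\ln\frac{1-p}p\Big)-\frac{1-2p}{p(1-p)}<0.$$
Moreover $f(0.15)<0.48<f(1/2)$. Concavity gives first $f(q)<f(1/2)$ and then $f(p)>f(q)$. Hence $G'>0$.

If (a) fails, Theorem 1 supplies a sequence of noncooperating pairs with $k_1=k\to\infty$, $k_2=k+\kappa$ and $\kappa=o(k)$. We may assume that $\kappa$ is bounded or that $|\kappa|\to\infty$.

At $k_1=k_2=1$,
$$\Delta(x,y)=(1+x)(1+y)\big(G(x)-G(y)\big). \tag{A.12}$$
By homogeneity and the implicit function theorem, $\Delta(a,\cdot)$ has a zero near the diagonal. Denote it again by $B(a)$, and the common threshold by $Z(a)$. Uniformly for $x=a/k$ in compact subsets of $(0,\mu)$,
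$$B(a)=a+\kappa\,(w(x)+o(1)),\qquad B'(a)=1+o(1),\qquad Z'(a)=\chi(x)+o(1),$$
where
$$w=\frac{x(1+x)h'-h+1}{(1+x)^2G'},\qquad \chi=\big((1+x)h\big)'.$$
The numerator of $w$ is negative at $0$ and positive near $\mu$. So $w$ is a nonconstant analytic function with a zero $x_0\in(0,\mu)$. The analytic function $\chi$ is unbounded, so it takes irrational values on a dense set.

Work in a fixed compact neighbourhood of $x_0$, and let $\zeta>0$ be small.

- If $\kappa$ is bounded, choose $x_1$ near $x_0$ with $\chi(x_1)$ irrational and $\limsup|\kappa w(x_1)|<\zeta$. Put $\bar a=kx_1$.
- If $|\kappa|\to\infty$, choose any $x_1$ near $x_0$ with $\chi(x_1)$ irrational. The oscillation of $B(a)-a$ tends to infinity on every fixed neighbourhood of $x_1$. Hence $B(\bar a)-\bar a$ is an integer for some $\bar a=k(x_1+o(1))$.

In either case, put $a_j=\lceil\bar a\rceil+j$. For bounded $j$ and large $k$,
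$$\|B(a_j)\|\le\zeta,\qquad Z(a_j)=Z(a_0)+j\chi(x_1)+o(1).$$
Kronecker's theorem yields integers $(a,b)$ at which both thresholds are within $O(\zeta)$ of the same half-integer.

By (A.12), $G'>0$ and $\kappa=o(k)$, the function $\Delta(a,b')/(k_1+b')$ has derivative at most $-c/k$ on $0\le b'\le b$. Likewise $\Delta(a',b)/(k_2+a')$ has derivative at least $c/k$ on $0\le a'\le a$. Thus $\Delta(a,b')\ge c-O(\zeta)$ for $b'\le b-1$, and $\Delta(a',b)\le-c+O(\zeta)$ for $a'\le a-1$. For small $\zeta$ we have a witness, which is a contradiction.

**Part (b).** Let $\pi\downarrow p^*$. Then $\mu\to0$ and $h(0)\to\infty$, while $\psi$ does not depend on $\pi$. By (A.4), we can fix an admissible $\pi$ for which $G'\ge G+3$ on all of $[0,\mu)$.

Give agent 1 this prior, and take
$$k_1=k_2=k,\qquad m_2=m_1+\frac1{2k}.$$
For large $k$ the pair is admissible, and it has the required limits as $k\to\infty$.

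Put $\tilde y=(b+\tfrac12)/k$. Then $h_2(b/k)=h(\tilde y)$, and wherever both thresholds are finite,
$$\Delta(a,b)=(1+x)\Big[(k+b)\big(G(x)-G(\tilde y)\big)-\tfrac12G(\tilde y)\Big]+\tfrac12.$$
For integers $a,b$ we have $|x-\tilde y|\ge1/(2k)$. If $x<\tilde y$, the bracket is at most $-3/2$. If $x>\tilde y$, it is at least $(G(\tilde y)+3)/2-G(\tilde y)/2=3/2$. Hence $|\Delta|\ge1$ at every such integer point, and (5) never holds. By Proposition 1, play converges to DD. ∎

### A.7 Full derivation of Theorem 4

Assign separate random numbers to each state, agent and visit number. The outcomes at the four states are then initial segments of four copies of the stochastic memoryless game. By a union bound, it suffices to treat that game with failure probability at most $1/(4t)$.

The proof of Theorem 1 provides a witness with margin $1/4$ and a box of size $O(t)$. Suppose the counts lie in this box and the DD count differs from $\theta_i$ by at least $1/4$. Then $p_D$ differs from its indifference level $q$ by at least $c/t$. By (A.2), the two action values differ by at least $c_1/t$.

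Fix a small $c_2\in(0,c_1]$. Call a choice a *slip* if its value is lower than that of the alternative by at least $c_2/t$. Each choice is a slip with conditional probability at most $e^{-c_2\alpha/t}$. Except with probability $O(te^{-c_2\alpha/t})$, there is no slip in the $O(t)$ rounds needed to leave the box. Lemma 1 then gives a first CC inside the box. In that round, each agent's value of C minus its value of D exceeds $-c_2/t$.

After $j\ge1$ consecutive CC outcomes, $p_D$ is unchanged and $p_C$ has risen by at least $cj/(t+j)$. By (A.1), for small enough $c_2$, each agent's advantage of C is now at least $c_3j/(t+j)$. The probability that the run breaks within $N$ rounds is at most
$$2\sum_{1\le j\le N}\exp\Big(-\frac{c_3\alpha j}{t+j}\Big)\le2te^{-c_3\alpha/(2t)}+2Ne^{-c_3\alpha/2}.$$
Take $N=e^{c_3\alpha/4}$. If $\alpha\ge At\ln t$ with $A$ large enough, the total failure probability is at most $1/(4t)$ for large $t$. ∎
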